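# A 5/3-Approximation Algorithm for the Two-Stage Stochastic Fault-Tolerant Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the two-stage stochastic fault-tolerant facility location problem in the model of Wu, Xu and Shu. The scenarios are listed explicitly, the distances are metric, and each client has its own requirement and non-increasing weights. Facilities opened at one site in different stages count as distinct. We give a randomized LP-rounding algorithm that runs in expected polynomial time and always returns a solution of cost at most 5/3 times the LP optimum. The earlier ratios were 5 and 3.8617. The algorithm combines dependent rounding on closest pairs with a repair step applied to a distribution of solutions.

**Keywords** Facility location problem · Fault tolerance · Stochastic optimization · Dependent rounding

**Mathematics Subject Classification** 90C27 · 68W25 · 90C15

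## 1 Introduction

Constant-factor algorithms for the metric facility location problem (FLP) go back to Shmoys et al. [15]. A long series of improvements led to the ratio 1.488 of Li [12]. Recently, OpenAI [13] refined the iterative rounding of Byrka et al. [2], and Hajiaghayi et al. [9] used this work to attain the ratio 1.463…, which matches the hardness bound of Guha and Khuller [7]. These algorithms concern one stage and one connection per client.

In the fault-tolerant facility location problem (FTFLP), a client needs several distinct facilities. After the logarithmic ratio of Jain and Vazirani [10], Guha et al. [8] obtained 2.408, allowing non-increasing weights on the connections. For equal weights, Swamy and Shmoys [17] obtained 2.076 and Byrka et al. [4] obtained 1.7245. In the stochastic facility location problem (SFLP), some facilities are bought before the clients are known and others afterwards, at different prices. Ravi and Sinha [14] gave an 8-approximation. Later results include the ratio 2.2975 of Byrka and Srinivasan [3] and the ratio 1.8526 of Ye and Zhang [19].

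The stochastic fault-tolerant facility location problem (SFTFLP) contains both variants. Wu et al. [18] gave a 5-approximation for it, and Ji et al. [11] improved the ratio to 3.8617. We prove the ratio 5/3 in the model of [18], against the same LP relaxation (Theorem 4.8). This is also below 1.7245 and 1.8526, the best published ratios we know for the two special cases.

Our algorithm forms no clusters. It first rounds each stage separately, always applying the pair step of dependent rounding [1, 16] to the two closest fractional facilities. We show that this rule makes a shortage of open facilities near a client unlikely. The remaining shortages are repaired on an explicit distribution of solutions. Each facility receives a small extra opening probability and spends it on the outcomes in which the other open facilities are farthest away.

Several ingredients have precedents. Scaling, opening the facilities with large LP values outright, and comparing dependent with independent rounding come from [4]. Charikar and Li [5] match closest pairs of bundles before applying dependent rounding. Concentrating later-stage openings on outcomes that are still uncovered appears in the stochastic vertex cover algorithm of [3]. Per-client potential functions are central to [2, 9, 13], although we use neither their potentials nor their results.

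Section 2 gives the model and its relaxation. Section 3 states the algorithm, Sect. 4 analyzes it, and Sect. 5 lists open questions.

## 2 The Two-Stage Stochastic Fault-Tolerant Facility Location Problem

We are given a set $F$ of $n$ sites and an explicit list of scenarios $s=1,\dots,S$, with probabilities $p_s$ and client sets $D_s$. Put $p_0=1$ and $D=\bigcup_sD_s$. The distances $c$ form a metric on $F\cup D$, with zero distances allowed. If only site–client distances are given, we extend them by shortest paths. All data are rational.

A *facility* is a pair $v=(i,t)$ located at site $i$, with opening cost $f_v\ge0$. Let $\mathcal F_t=F\times\{t\}$. The facilities in $\mathcal F_0$ belong to the first stage and can be used in every scenario. Those in $\mathcal F_s$ can be opened and used only in scenario $s$.

Client $j$ has a requirement $r_j\ge1$ and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge w_j^{r_j+1}:=0$. In scenario $s$, a client $j\in D_s$ connects to its $r_j$ nearest open facilities in $\mathcal F_0\cup\mathcal F_s$ and pays $w_j^k$ times the $k$th smallest distance. We minimize the expected sum of opening and connection costs. Let $K=\max_jr_j$. We assume $K\le2n$, since otherwise the instance is infeasible.

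The relaxation of [18] is

$$
\begin{aligned}
\min\quad&\sum_{t=0}^Sp_t\sum_{v\in\mathcal F_t}f_vy_v+\sum_{s=1}^Sp_s\sum_{j\in D_s}\sum_{k=1}^{r_j}w_j^k\sum_{v\in\mathcal F_0\cup\mathcal F_s}c_{vj}x_{vj}^{sk}\\
\text{s.t.}\quad&\sum_{v\in\mathcal F_0\cup\mathcal F_s}x_{vj}^{sk}\ge1\qquad\forall s,\ j\in D_s,\ k\le r_j,\\
&\sum_{k=1}^{r_j}x_{vj}^{sk}\le y_v\qquad\forall s,\ j\in D_s,\ v\in\mathcal F_0\cup\mathcal F_s,\\
&x\ge0,\quad0\le y\le1.
\end{aligned}\tag{2.1}
$$

Let $(x,y)$ be an optimal solution, with opening cost $F^*$ and connection cost $C^*$. Write $\xi^+=\max\{\xi,0\}$ and $y(U)=\sum_{v\in U}y_v$.

Let $Y_j^s(\rho)$ be the total $y$-value of the facilities in $\mathcal F_0\cup\mathcal F_s$ within distance $\rho$ of $j$. The first $k$ connections of $j$ place at least $(k-Y_j^s(\rho))^+$ units beyond distance $\rho$. Summation by parts gives

$$
C^*\ge\sum_{s=1}^Sp_s\sum_{j\in D_s}\sum_{k=1}^{r_j}(w_j^k-w_j^{k+1})\int_0^\infty\bigl(k-Y_j^s(\rho)\bigr)^+d\rho.\tag{2.2}
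$$

**Remark 2.1** As in the integer program of [18], the facilities $(i,0)$ and $(i,s)$ are distinct. If distinct *sites* were required, the problem would contain hitting set. Take the elements as sites, with zero distances and unit first-stage costs. For each set $E$, create a scenario of probability $1/S$ with one client of requirement $|F\setminus E|+1$. In this scenario, sites in $E$ cost $S$ and all other sites are free. Every hitting set gives a solution of the same cost, and every solution gives a hitting set of no greater cost. That variant therefore has no constant ratio unless $P=NP$ [6].

## 3 The Algorithm

We use the parameters

$$
a=1.44,\qquad\eta=\frac1{6000K},\qquad\varepsilon_1=\frac16,\qquad\varepsilon_k=0.04\cdot0.3^{k-2}+6\eta\quad(2\le k\le K).
$$

The sequence $\varepsilon_k$ is decreasing, and

$$
1.001a+\sum_{k=1}^K\varepsilon_k\le1.44144+\frac16+\frac{0.04}{0.7}+0.001<\frac53.\tag{3.1}
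$$

The sample size is $M=(n/\eta)^2\lceil\log_2(3000(S+1)|D|(n+1)^2)\rceil$.

A *state* is a set of facilities. An *ensemble* is a finite list of states, possibly with repetitions, with positive probabilities summing to one.

**Algorithm 3.1** (Rounding and Repair)

**Step 1.** *Solving the relaxation.* Solve (2.1). Call $v$ *heavy* if $y_v\ge3/5$ and *light* otherwise. All heavy facilities will be opened. Let $L_t$ be the set of light facilities in $\mathcal F_t$. The states below contain only light facilities.

**Step 2.** *Closest-pair rounding.* For each $t=0,\dots,S$, run the following procedure $M$ times independently.

- **Step 2.1** Set $z_v=ay_v<1$ for $v\in L_t$.
- **Step 2.2** While at least two coordinates are fractional, choose two such facilities $u,v$ at minimum distance from each other. Put $\xi_1=\min\{1-z_u,z_v\}$ and $\xi_2=\min\{z_u,1-z_v\}$. With probability $\xi_2/(\xi_1+\xi_2)$, move $\xi_1$ from $z_v$ to $z_u$. Otherwise move $\xi_2$ from $z_u$ to $z_v$.
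- **Step 2.3** If a fractional $z_v$ remains, set it to 1 with probability $z_v$ and to 0 otherwise. Output $\{v:z_v=1\}$.

Let $\mathcal B_t$ be the ensemble that gives probability $1/M$ to each output.

**Step 3.** *Repair.* For a state $X$, let $\Delta_k(v,X)$ be the $k$th smallest distance from $v$ to a member of $X$, or $\infty$ if $|X|<k$. To *repair an ensemble with $L_t$*, perform the following operation once for each $v\in L_t$ and $k\le K$, in any order.

> *Operation $(v,k)$.* Select current states not containing $v$, in non-increasing order of $\Delta_k(v,X)$, until their total probability is $\varepsilon_ky_v$ or none is left. If necessary, split the last state into a selected and an unselected copy. Add $v$ to every selected state.

- **Step 3.1** Repair $\mathcal B_0$ with $L_0$, obtaining $\mathcal E_0$.
- **Step 3.2** For each scenario $s$, form the ensemble of unions $X\cup X'$, where $X\sim\mathcal E_0$ and $X'\sim\mathcal B_s$ are independent. Repair it with $L_s$, obtaining $\mathcal E_s$.

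**Step 4.** *Selection.* Each state of $\mathcal E_0$ defines a candidate solution: in each scenario $s$, use its cheapest descendant in $\mathcal E_s$, together with the heavy facilities. An infeasible choice has infinite cost. Return the cheapest candidate if it costs at most $\frac53(F^*+C^*)$. Otherwise go back to Step 2.

## 4 Analysis

For a fixed client $j$, write $d_v=c_{vj}$ and $N_X(\rho)=|\{v\in X:d_v\le\rho\}|$. Let $Z_t$ denote the random output of one run of Steps 2.1–2.3 on $L_t$, with $Z_0,\dots,Z_S$ independent.

We first study these runs, the sampling error and the repair. We then bound the distance to the $k$th nearest light facility, separately for $k=1$ and $k\ge2$.

The first lemma is the comparison of [4, Theorem 1]. It holds for any rule for choosing pairs.

**Lemma 4.1** *Let $U\subseteq L_t$, and let $\varphi$ be convex on the nonnegative integers. Conditioned on the current vector $z$ at any point of a run,*
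$$\mathbb E\,\varphi(|Z_t\cap U|)\le\mathbb E\,\varphi(\Gamma),$$
*where $\Gamma$ is a sum of independent Bernoulli variables with means $z_v$, $v\in U$.*

*Proof* The right side is multilinear in $z$ and has nonnegative mixed second derivatives. Hence it is concave along a transfer between two coordinates. Each transfer in Step 2.2 has mean zero, so it does not increase the expectation of this function. Step 2.3 preserves that expectation. □

Choosing closest pairs gives additional bounds. Define

$$
q(x)=\begin{cases}1-x,&0\le x\le1/2,\\ \frac12e^{1-2x},&x\ge1/2,\end{cases}\qquad h(x)=e^xq(x).
$$

The function $q$ is continuously differentiable, $q(x)\ge(1-x)^+$, and $0\le q''\le-2q'$ on both pieces. The function $h$ is non-increasing and log-concave, with $h(0)=1$. Also put

$$
C_\lambda=\max_\xi e^{\lambda\xi}\bigl(1-(1-e^{-\lambda})\xi\bigr)=\frac{1-e^{-\lambda}}\lambda\exp\Bigl(\frac\lambda{1-e^{-\lambda}}-1\Bigr).
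$$

We will use the values

$$
\frac{C_{2.8}}{2.8e}<0.32,\qquad\frac{C_2}{2e}<0.296.\tag{4.1}
$$

**Lemma 4.2** *Let $N=N_{Z_t}(\rho)$, and suppose that*
$$0\le x_1\le a\,y(\{v\in L_t:d_v\le\rho/3\}),\qquad0\le x_2\le a\,y(\{v\in L_t:d_v\le\rho\}).$$

(a) *We have $\Pr[N=0]\le h(x_1)e^{-x_2}$.*

(b) *For $(\lambda,\kappa)\in\{(2.8,0),(2,0.8)\}$ and every integer $\ell$,*
$$
\mathbb E(\ell-N)^+\le\frac{e^{\lambda\ell}}{e\lambda}e^{-(\lambda-\kappa)x_1-\kappa x_2},\qquad\mathbb E\,e^{-\lambda N}\le C_\lambda e^{-(\lambda-\kappa)x_1-\kappa x_2}.
$$

*Proof* The bounds are non-increasing in $x_1$ and $x_2$, so we may give both their largest values. Put
$$I=\{v\in L_t:d_v\le\rho/3\},\qquad O=\{v\in L_t:\rho/3<d_v\le\rho\}.$$

Call an iteration *early* if $I$ contains at least two fractional coordinates when it starts. The pair chosen in an early iteration is at distance at most $2\rho/3$. Thus, if it meets $I$, it lies in $I\cup O$. The early iterations precede all others. Let $z^*$ be the vector when they are over; it has at most one fractional coordinate in $I$.

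(a) Consider
$$\Phi(z)=q(z(I))\prod_{v\in O}(1-z_v).$$
This function is constant along transfers within $I$, and concave along transfers that avoid $I$. Moving $\xi$ from $v\in O$ into $I$ changes only the factor $q(z(I)+\xi)(1-z_v+\xi)$. Its second derivative is at most $q''+2q'\le0$. Hence $\Phi$ is concave along every early transfer, and
$$\mathbb E\,\Phi(z^*)\le q(x_1)e^{-(x_2-x_1)}=h(x_1)e^{-x_2}.$$
Lemma 4.1 with $\varphi(\ell)=(1-\ell)^+$ gives
$$\Pr[N=0\mid z^*]\le(1-z^*(I))^+\prod_{v\in O}(1-z_v^*)\le\Phi(z^*).$$

(b) Put $\nu=\lambda-\kappa$ and $\xi_0=2/\lambda-1/\nu$, which equals $1/2.8$ or $1/6$. Define $g(\xi)=(1+\nu\xi)e^{-\lambda\xi}$ on $[0,\xi_0]$, and continue $g$ along its tangent on $[\xi_0,1]$.

On the first interval, $g''=\lambda(\lambda(1+\nu\xi)-2\nu)e^{-\lambda\xi}\le0$. Since $g'(0)=-\kappa$, the function $g$ is concave and non-increasing.

The function $e^{\lambda\xi}g(\xi)$ is also concave. It is continuously differentiable, and it is linear on the first interval. On the second interval $g'=-\lambda g(\xi_0)/2$, so its second derivative is $\lambda^2e^{\lambda\xi}(g(\xi)-g(\xi_0))\le0$.

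For the two parameter pairs, $g(1)$ equals $0.2e^{-1}>e^{-2.8}$ and $0.2e^{-1/3}>e^{-2}$, respectively. Concavity now gives

$$
1-(1-e^{-\lambda})\xi\le g(\xi)\le e^{-\kappa\xi}\qquad(0\le\xi\le1).\tag{4.2}
$$

Consider $\Phi(z)=e^{-\lambda z(I)}\prod_{v\in O}g(z_v)$. Three kinds of early transfer can change it, and it is concave along each:

- between $I$ and $O$, because $e^{\lambda\xi}g(\xi)$ is concave;
- within $O$, because $g$ is positive, concave and non-increasing;
- between $O$ and a facility outside $I\cup O$, because $g$ is concave.

By (4.2), $\mathbb E\,\Phi(z^*)\le e^{-\lambda x_1-\kappa(x_2-x_1)}$.

Now condition on $z^*$. By Lemma 4.1, we may replace $N$ by $\Gamma_I+\Gamma_O$, the independent Bernoulli sums over $I$ and $O$. The variable $\Gamma_I$ takes at most two consecutive values. Therefore, for every integer $\ell'$,

$$
\mathbb E(\ell'-\Gamma_I)^+=(\ell'-z^*(I))^+\le\frac{e^{\lambda(\ell'-z^*(I))}}{e\lambda},\qquad\mathbb E\,e^{-\lambda\Gamma_I}\le C_\lambda e^{-\lambda z^*(I)}.
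$$

By (4.2), we also have $\mathbb E\,e^{-\lambda\Gamma_O}\le\prod_{v\in O}g(z_v^*)$. Taking $\ell'=\ell-\Gamma_O$ bounds the two conditional expectations by $e^{\lambda\ell}\Phi(z^*)/(e\lambda)$ and $C_\lambda\Phi(z^*)$. This proves (b). □

The next lemma transfers these estimates to the sampled ensembles.

**Lemma 4.3** *With probability at least $1/2000$, Step 2 has both of the following properties.*

(a) *For every client, every $t$ and $\rho$, and every non-increasing 1-Lipschitz function $\psi$,*
$$\mathbb E_{X\sim\mathcal B_t}\psi(N_X(\rho))\le\mathbb E\,\psi(N_{Z_t}(\rho))+\eta.$$

(b) *We have $\sum_tp_t\,\mathbb E_{X\sim\mathcal B_t}f(X)\le1.001a\sum_tp_t\sum_{v\in L_t}f_vy_v$.*

*Proof* For $0\le N\le n$,
$$\psi(N)=\psi(n)+\sum_{\ell=0}^{n-1}(\psi(\ell)-\psi(\ell+1))\mathbf 1[N\le\ell].$$
Thus (a) holds if the empirical probability of each event $N_{Z_t}(\rho)\le\ell$ exceeds its true probability by at most $\eta/n$. There are at most $(S+1)|D|(n+1)^2$ such events. By Hoeffding's inequality, each violates this bound with probability at most $e^{-2M\eta^2/n^2}$. So (a) fails with probability at most $1/3000$.

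Each run opens $v$ with probability $ay_v$. By Markov's inequality, (b) holds with probability at least $1/1001$. Finally, $1/1001-1/3000>1/2000$. □

The repair has the following effect: if a shortage survives in even one state, then the extra openings nearby were all spent on states with a shortage.

**Lemma 4.4** *Suppose that, after an ensemble is repaired with $L_t$, some state $X^*$ has at most $\ell<K$ members at distance less than $R$ from $j$. Let $U\subseteq L_t\setminus X^*$ satisfy $d_v\le\rho<R-2d_v$ for all $v\in U$. Let $\psi$ be non-increasing, with $\psi(i)-\psi(i+1)\ge\theta\ge0$ for $0\le i\le\ell$. Then the repair decreases $\mathbb E\,\psi(N_X(\rho))$ by at least $\theta\varepsilon_{\ell+1}y(U)$.*

*Proof* No operation increases this expectation. Consider operation $(v,\ell+1)$ for $v\in U$. The ancestor $X'$ of $X^*$ immediately after this operation does not contain $v$, so it was not selected. Hence the selected states have total probability exactly $\varepsilon_{\ell+1}y_v$. Since $X'\subseteq X^*$, each selected state $X$ satisfied
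$$\Delta_{\ell+1}(v,X)\ge\Delta_{\ell+1}(v,X')\ge R-d_v>\rho+d_v$$
before $v$ was added. By the triangle inequality, it had $N_X(\rho)\le\ell$. Adding $v$ raised this count by one and decreased $\psi$ by at least $\theta$. □

We need two estimates for the Poisson distribution. Let $\Pi_k(x)=\mathbb E(k-W)^+$, where $W$ is Poisson with mean $x$. This function is non-increasing and convex in $x$.

**Lemma 4.5** *For every $k\ge2$, we have $\Pi_k(ak)\le0.29$ and $\Pi_k(a(k-1))\le0.87$.*

*Proof* The formula $\Pi_k(x)=e^{-x}\sum_{i<k}(k-i)x^i/i!$ gives, to three decimals:

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\Pi_k(ak)$ | .274 | .279 | .272 | .260 | .245 | .230 | .215 | .199 | .185 |

For mean $ak$, we have $\Pr[W=k-i]\le\Pr[W=k-1]\,\bigl(\frac{k-1}{ak}\bigr)^{i-1}$ for $i\ge1$. Together with $k!\ge\sqrt{2\pi k}(k/e)^k$, this yields

$$
\Pi_k(ak)\le\frac{\Pr[W=k-1]}{(1-\frac{k-1}{ak})^2}\le\frac{a\,e^{-k(a-1-\ln a)}}{\sqrt{2\pi k}\,(0.44+1/k)^2}.
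$$

The last denominator increases for $k\ge7$, and the bound is below $0.27$ at $k=11$. This proves the first claim.

For the second, $\Pi_2(a)=3.44e^{-1.44}<0.82$. If $\ell=k-1\ge2$ and $W$ has mean $a\ell$, then
$$\Pi_{\ell+1}(a\ell)=\Pi_\ell(a\ell)+\Pr[W\le\ell]\le2\Pi_\ell(a\ell)+\Pr[W=\ell]\le0.58+\frac1{\sqrt{4\pi}}<0.87.\qquad\square$$

We now turn to connection costs. Assume that property (a) of Lemma 4.3 holds. Fix a scenario $s$, a client $j\in D_s$ and an integer $1\le k\le K$. Define

$$
P(\rho)=\Pr_{X\sim\mathcal E_s}[N_X(\rho)<k],\qquad\delta(\rho)=\bigl(k-y(\{v\in L_0\cup L_s:d_v\le\rho\})\bigr)^+.
$$

Our goal is

$$
\int_0^\tau P(\rho)\,d\rho\le\frac53\int_0^\tau\min\{1,\delta(\rho)\}\,d\rho\qquad\text{for all }\tau\in[0,\infty].\tag{4.3}
$$

By monotone convergence, we may take $\tau$ finite. Choose a state $X^*$ of $\mathcal E_s$ that maximizes the distance from $j$ to its $k$th nearest member. This distance is infinite if there is no such member. Let $R$ be the minimum of this distance and $\tau$. Then $\int_0^\tau P=\int_0^RP$, and $X^*$ has at most $k-1$ members at distance less than $R$. Its first-stage part is a state of $\mathcal E_0$.

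Let $\hat y\le y$ consist of the $k$ units of $y$ on $L_0\cup L_s$ nearest to $j$, or of all of it if there is less. For $t\in\{0,s\}$, let $m_t(\rho)$ be the $\hat y$-value of the facilities of $L_t$ within distance $\rho$. Then $\delta(\rho)=k-m_0(\rho)-m_s(\rho)$. For a given $\rho$, we abbreviate
$$\delta_1=\delta(\rho/3),\qquad\delta_2=\delta(\rho)\le\delta_1.$$

**Lemma 4.6** *Inequality (4.3) holds for $k=1$.*

*Proof* For $t\in\{0,s\}$, put
$$\sigma_t(\rho)=h(am_t(\rho/3))e^{-am_t(\rho)},\qquad U_t(\rho)=\{v\in L_t:d_v\le\rho<R-2d_v\}.$$
By Lemmas 4.2(a) and 4.3(a), a state of $\mathcal B_t$ has no member within distance $\rho$ with probability at most $\sigma_t(\rho)+\eta$.

The sets $U_t(\rho)$ are disjoint from $X^*$. Apply Lemma 4.4 to both repairs, with $\ell=0$ and $\psi(i)=\mathbf 1[i=0]$. Using the product in Step 3.2, we obtain

$$
P(\rho)\le\sigma_0(\rho)\sigma_s(\rho)+2\eta-\tfrac16\bigl(\sigma_s(\rho)\hat y(U_0(\rho))+\hat y(U_s(\rho))\bigr).
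$$

A facility $v$ with $3d_v<R$ contributes to the subtracted term on $[d_v,R-2d_v)$. Shift this interval to $[3d_v,R)$. Since $\sigma_s$ is non-increasing, the shift does not increase the integral of the contribution. Hence $\int_0^RP\le\int_0^RH$, where

$$
H(\rho)=\sigma_0(\rho)\sigma_s(\rho)+2\eta-\tfrac16\bigl(\sigma_s(\rho)m_0(\rho/3)+m_s(\rho/3)\bigr).
$$

We bound $H$ pointwise. Put $u=m_0(\rho/3)$. Both $m_s(\rho/3)$ and $m_s(\rho)$ are at most $1-u$, so $\sigma_s(\rho)\ge q(a(1-u))\ge1-a(1-u)$. Therefore

$$
\sigma_s(\rho)u+m_s(\rho/3)\ge1-au(1-u)-\delta_1\ge0.64-\delta_1.\tag{4.4}
$$

Since $h$ is log-concave and at most 1, we also have $\sigma_0\sigma_s\le T(\delta_1)+B_1(\delta_2)$, where
$$T(\delta)=e^{-a}h\bigl(a(1-\delta)/2\bigr)^2,\qquad B_1(\delta)=e^{-a(1-\delta)}-e^{-a}.$$

We claim that $T(\delta)\le0.105+0.196\delta$ on $[0,1]$.

- On $[0,11/36]$, the function $T(\delta)=\frac14e^{-0.88+1.44\delta}$ is convex. Its endpoint values are below $0.104$ and $0.162$, so the claim holds.
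- On $[11/36,1]$, the function $T$ is concave, because $(h^2)''(x)=e^{2x}(4x^2-2)<0$ for $0\le x<1/2$. Its tangent at $4/9$ lies below $0.1089+0.1823\delta$, which lies below the claimed line on this interval.

We also have $T\le e^{-a}<0.237$ and $2\eta\le1/3000$. With (4.4), these bounds give
$$H(\rho)\le A_1(\delta_1)+B_1(\delta_2),\qquad A_1(\delta)=\min\{0.363\delta,\,0.24\}.$$
A change of variable yields $\int_0^RP\le\int_0^R(3A_1+B_1)(\delta(\rho))\,d\rho$.

The function $B_1$ is convex, with $B_1(0)=0$, $B_1(2/3)<0.382$ and $B_1(1)<0.764$. For $\delta\le2/3$, we get $3A_1+B_1\le(1.089+0.573)\delta\le5\delta/3$. On $[2/3,1]$, the inequality $0.72+B_1(\delta)\le5\delta/3$ holds at both endpoints, and hence throughout. □

**Lemma 4.7** *Inequality (4.3) holds for $2\le k\le K$.*

*Proof* Define

$$
A(\delta)=\begin{cases}\max\{0.2\delta,\ 0.36\delta-0.02\},&\delta\le1,\\0.3,&\delta>1,\end{cases}\qquad B(\delta)=\begin{cases}0.58\delta,&\delta\le1,\\0.7,&\delta>1.\end{cases}
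$$

Checking each branch shows that

$$
3A(\delta)+B(\delta)+2\min\{0.03,A(\delta)\}\le\tfrac53\min\{1,\delta\}.\tag{4.5}
$$

We prove three bounds:

$$
\begin{aligned}
&\text{(i)}&P(\rho)&\le A(\delta_1)+B(\delta_2)&&\text{if }\delta_1>1/3,\\
&\text{(ii)}&P(\rho)&\le A(\delta_1)+0.03&&\text{if }\delta_1\le1/3,\\
&\text{(iii)}&P(\rho)&\le A(\delta_1)&&\text{if }\delta_1\le1/3\text{ and }\rho<3R/5.
\end{aligned}
$$

Put $Q=\mathbb E(k-N_{Z_0}(\rho)-N_{Z_s}(\rho))^+$. Repair only adds facilities, so two applications of Lemma 4.3(a) give $P(\rho)\le Q+2\eta$. Apply the first bound of Lemma 4.2(b) to $Z_s$, and then the second to $Z_0$. By (4.1), the two parameter pairs give

$$
Q\le0.32\,e^{-1.232k+4.032\delta_1}\le0.3^{k-2}\cdot0.0273\,e^{4.032\delta_1},\tag{4.6}
$$

$$
Q\le0.296\,e^{-0.88k+1.728\delta_1+1.152\delta_2}\le0.051\,e^{1.728\delta_1+1.152\delta_2}.\tag{4.7}
$$

*Proof of (i).* There are three cases.

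Case 1. If $\delta_2>1$, the right side of (i) equals 1.

Case 2. Suppose $\delta_2\le1<\delta_1$. A Bernoulli variable is dominated in convex order by a Poisson variable of the same mean. Lemmas 4.1 and 4.5 therefore give
$$Q\le\Pi_k(a(k-\delta_2))\le0.29+0.58\delta_2,$$
which implies (i).

Case 3. Suppose $1/3<\delta_1\le1$. The pair $(\delta_1,\delta_2)$ lies in the quadrilateral with the four vertices below. On it, the last bound in (4.7) is convex and $A(\delta_1)+B(\delta_2)$ is affine. It suffices to compare them at the vertices, where the margin exceeds $2\eta$:

| $(\delta_1,\delta_2)$ | $(\frac13,0)$ | $(\frac13,\frac13)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| (4.7) is at most | .091 | .134 | .288 | .909 |
| $A(\delta_1)+B(\delta_2)$ is at least | .100 | .293 | .340 | .920 |

*Proof of (ii).* The convex function
$$G(\delta)=0.0273e^{4.032\delta}-0.04(0.7-\delta)$$
satisfies $G(0)<0$, $G(1/8)<0.023$ and $G(1/3)<0.091$. At these points $A$ equals $0$, $0.025$ and $0.1$, and it is affine between them. Thus $G\le A$ on $[0,1/3]$. By (4.6),
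$$P(\rho)\le G(\delta_1)+0.028+2\eta\le A(\delta_1)+0.03.$$

*Proof of (iii).* Let $\ell\le k-1$ be the number of first-stage members of $X^*$ at distance less than $R$. There are at most $k-1-\ell$ second-stage members at distance less than $R$. Put
$$b_0=m_0(\rho/3)-\frac\ell a,\qquad b_s=m_s(\rho/3)-\frac{k-1-\ell}a.$$
Then

$$
b_0+b_s=1+(k-1)(1-1/a)-\delta_1\ge1.3-\delta_1.\tag{4.8}
$$

For $t\in\{0,s\}$, let $U_t=\{v\in L_t\setminus X^*:d_v\le\rho/3\}$. Light facilities have $y_v<3/5<1/a$, so $y(U_t)\ge b_t^+$. Since $\rho<3R/5$, both sets satisfy the distance condition of Lemma 4.4.

Take $\lambda=2.8$, and define for integers $i\ge0$

$$
\bar\psi(i)=\frac{e^{\lambda(k-i-am_s(\rho/3))}}{e\lambda},\qquad\psi(i)=\min_{i'\ge i}\{\bar\psi(i')+i'-i\},
$$

where $i'$ ranges over integers. Then $\psi\le\bar\psi$, and convexity of $\bar\psi$ gives
$$\psi(i)-\psi(i+1)=\min\{1,(1-e^{-\lambda})\bar\psi(i)\}.$$
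In particular, $\psi$ is non-increasing and 1-Lipschitz. Since $k-\ell-am_s(\rho/3)=1-ab_s$, its decrements for $i\le\ell$ are at least
$$\theta=\min\{1,\ 2.029e^{-4.032b_s}\}.$$
The function $i\mapsto\mathbb E(k-i-N_{Z_s}(\rho))^+$ is 1-Lipschitz and, by Lemma 4.2(b), at most $\bar\psi$. Hence it is at most $\psi$.

Apply Lemma 4.4 first to the second-stage repair, with count $k-1$ and the function $i\mapsto(k-i)^+$. Then apply it to the first-stage repair, with count $\ell$ and the function $\psi$. Using Lemma 4.3(a) each time, and $\varepsilon_{\ell+1}\ge\varepsilon_k$, we get

$$
\begin{aligned}
P(\rho)&\le\mathbb E_{X\sim\mathcal E_s}(k-N_X(\rho))^+\\
&\le\mathbb E_{X\sim\mathcal E_0}\psi(N_X(\rho))+\eta-\varepsilon_kb_s^+\\
&\le\mathbb E\,\bar\psi(N_{Z_0}(\rho))+2\eta-\varepsilon_k(b_s^++\theta b_0^+).
\end{aligned}\tag{4.9}
$$

By Lemma 4.2(b), the last expectation obeys the bound (4.6).

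Next we show that $b_s^++\theta b_0^+\ge0.7-\delta_1$. By (4.8) and $\theta\le1$, it is enough to prove
$$b_s^++\theta(1.3-b_s)^+\ge0.7.$$
This is clear if $b_s>0.7$, and also if $b_s<0$, since then $\theta=1$. For $0\le b_s\le0.7$, the tangent bound $e^{-\xi}\ge e^{-2}(3-\xi)$ gives $\theta\ge0.82-1.11b_s$. The left side is then at least
$$1.066-1.263b_s+1.11b_s^2\ge1.066-\frac{1.263^2}{4.44}>0.7.$$
Substituting in (4.9) and using $\delta_1\le1/3$ yields
$$P(\rho)\le0.3^{k-2}G(\delta_1)+2\eta-6\eta(0.7-\delta_1)\le A(\delta_1).$$

*Integration.* By (i) and (iii), we have $P(\rho)\le A(\delta_1)+B(\delta_2)$ for $\rho<3R/5$. For $3R/5\le\rho<R$, put $\rho'=(\rho-3R/5)/2<R/5$. We claim that
$$P(\rho)\le A(\delta_1)+B(\delta_2)+\min\{0.03,A(\delta(\rho'))\}.$$
If the minimum is $0.03$, this follows from (i) and (ii). Otherwise $\delta(\rho')\le1/3$, and (iii) gives $P(\rho)\le P(3\rho')\le A(\delta(\rho'))$.

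Integrating and changing variables, we obtain

$$
\int_0^RP\le3\int_0^{R/3}A(\delta(\rho))\,d\rho+\int_0^RB(\delta(\rho))\,d\rho+2\int_0^{R/5}\min\{0.03,A(\delta(\rho))\}\,d\rho.
$$

All integrands are nonnegative, so (4.5) completes the proof. □

**Theorem 4.8** *Consider the SFTFLP of Sect. 2, with explicitly listed scenarios, metric distances and non-increasing nonnegative weights. Algorithm 3.1 runs in expected polynomial time and returns a feasible solution of cost at most $\frac53(F^*+C^*)$. In particular, it is a 5/3-approximation algorithm.*

*Proof* Each iteration of Step 2.2 makes a coordinate integral, and each repair operation creates at most one new state. Thus $\mathcal E_0$ has at most $M+nK$ states, and each $\mathcal E_s$ has at most $M(M+nK)+nK$. The values $z_v$ and the state probabilities have common denominators of polynomial length. One pass through Steps 2–4 therefore takes expected polynomial time. By Lemma 4.3, it remains to show that a pass with properties (a) and (b) of that lemma succeeds.

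Draw a state from $\mathcal E_0$. In each scenario $s$, draw one of its descendants with the conditional probabilities given by $\mathcal E_s$. Add the heavy facilities. The cheapest candidate in Step 4 costs no more than the expected cost of this random solution.

We begin with the opening cost. A heavy facility has $1\le\frac53y_v$. The repair raises the opening probability of a light facility $v$ by at most $y_v\sum_k\varepsilon_k$. By Lemma 4.3(b) and (3.1), the expected opening cost is at most $\frac53F^*$.

For the connection cost, fix $s$, $j\in D_s$ and $k\le r_j$. Among the facilities of $\mathcal F_0\cup\mathcal F_s$ within distance $\rho$ of $j$, let $J(\rho)$ be the number of heavy ones and $m(\rho)$ the total $y$-value of the light ones. In state $X$, the sum of the $k$ smallest connection distances is

$$
\int_0^\infty\bigl(k-J(\rho)-N_X(\rho)\bigr)^+d\rho=\sum_{\ell=1}^k\int_0^{\tau_\ell}\mathbf 1[N_X(\rho)<\ell]\,d\rho,
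$$

where $\tau_\ell=\inf\{\rho\ge0:J(\rho)>k-\ell\}\in[0,\infty]$. Apply (4.3) with $\ell$ in place of $k$. The expectation of this sum is at most

$$
\begin{aligned}
\frac53\sum_{\ell=1}^k\int_0^{\tau_\ell}\min\{1,(\ell-m(\rho))^+\}\,d\rho&=\frac53\int_0^\infty\bigl(k-J(\rho)-m(\rho)\bigr)^+d\rho\\
&\le\frac53\int_0^\infty\bigl(k-Y_j^s(\rho)\bigr)^+d\rho.
\end{aligned}
$$

The last step uses $y_v\le1$ for heavy facilities. The final integral is finite because $(x,y)$ is feasible. Since all states have positive probability, every state provides at least $r_j$ facilities for $j$ once the heavy ones are added.

Multiply by $p_s(w_j^k-w_j^{k+1})\ge0$ and sum over $s$, $j$ and $k$. By (2.2), the expected connection cost is at most $\frac53C^*$. Hence the pass succeeds, and the expected number of passes is at most 2000. □

## 5 Concluding Remarks

We have shown that the two-stage SFTFLP, in the model of [18], can be approximated within 5/3. The integrality gap of (2.1) is therefore at most 5/3. The problem contains the FLP, so the hardness bound 1.463… of [7] applies, and our result does not reach it. The parameters were chosen to keep the verification short and are not optimized. It remains to determine the exact threshold, to derandomize the algorithm, and to extend the guarantee to more than two stages.
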